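\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\DeclareMathOperator{\rem}{rem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Lower-boundedness and sums of squares]{Lower-boundedness and sums of squares up to a polynomial diffeomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{14P10, 11E25, 90C23}

\begin{abstract}
We prove that a real polynomial $p$ in $n$ variables is lower-bounded if and only if there is a polynomial diffeomorphism $F$ of $\R^n$ such that $p\circ F$ is a constant plus a sum of squares of polynomials. The map $F$ changes only one linear coordinate. The constant can be any number strictly below all values of $p$, so it can be the infimum when the infimum is not attained.

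An attained infimum can be reached in this way for $n\le 2$, but not always for $n\ge 3$. We show that a surjective map always suffices: every non-negative polynomial becomes a sum of $2^n$ squares of polynomials after composition with a suitable polynomial map from $\R^n$ onto $\R^n$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A real polynomial $p$ is lower-bounded if its infimum $p_*$ over $\R^n$ is finite. The simplest possible reason for this is an identity
\begin{equation}\label{eq:shor}
p=\gamma+s_1^2+\cdots+s_N^2
\end{equation}
with a constant $\gamma$ and polynomials $s_i$. The largest such $\gamma$ is Shor's bound \cite{shor}, which is the value of a semidefinite program. But \eqref{eq:shor} does not characterize lower-boundedness. The Motzkin polynomial is non-negative and admits no such identity for any $\gamma$; see \cite{laurent}.

The known characterizations have a different form. Pham \cite{pham} gives a geometric one, through the behavior of $p$ along its tangency curves. Nguyen and Vu \cite{nguyenvu}, whose paper is our starting point, derive from it a probabilistic algorithm based on Sturm's theorem, and they point out how few characterizations are available. On the algebraic side, the theorems of Artin \cite{artin} and Stengle \cite{stengle} introduce denominators. Those of Schm\"udgen \cite{schmudgen} and Putinar \cite{putinar} avoid denominators but require a compact feasible set. The certificates of \cite{nds,schweighofer,hapham} hold on auxiliary sets defined by the gradient of $p$.

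In this paper we show that \eqref{eq:shor} does characterize lower-boundedness once a polynomial change of coordinates is allowed. Our main result (Theorem~\ref{thm:main}) says that
\begin{center}
\textit{$p$ is lower-bounded if and only if $p\circ F$ is a constant plus a sum of squares\\ of polynomials, for some polynomial diffeomorphism $F$ of $\R^n$.}
\end{center}
In suitable linear coordinates $(x,t)\in\R^{n-1}\times\R$, the map has the form
\begin{equation}\label{eq:elementary}
F(x,t)=\big(x,\ \psi(x)+q(x)\,t\big),\qquad q>0\ \text{ on }\R^{n-1},
\end{equation}
where $\psi$ and $q$ are polynomials depending on $p$. Nothing is assumed about the behavior of $p$ at infinity. The constant may be any $\gamma$ with $p>\gamma$ on $\R^n$. Hence Shor's bound becomes exact in the new coordinates whenever the infimum is not attained.

When the infimum is attained, it can still be reached for $n\le2$. For $n\le 4$ we determine exactly when a map \eqref{eq:elementary} reaches it (Corollary~\ref{cor:exact}). For $n\ge3$ there are examples in which no polynomial diffeomorphism does. Our second result (Theorem~\ref{thm:onto}) covers all cases by giving up injectivity:
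\begin{center}
\textit{for every $p\ge0$ there is a surjective polynomial map $F\colon\R^n\to\R^n$\\ such that $p\circ F$ is a sum of $2^n$ squares of polynomials.}
\end{center}
Without a substitution, the number of squares needed in $\R[y_1,\dots,y_n]$ is unbounded for $n\ge2$, even among sums of squares \cite{cdlr}.

The closest earlier work known to us concerns the power substitutions $y_i\mapsto y_i^k$. One of them turns the Motzkin form into a sum of squares, but none does so for the Horn form; see \cite[Examples 3.3 and 3.4]{bkt} and the references there. Linear operators that send non-negative polynomials to sums of squares are studied in \cite{didio}, and approximation by sums of squares in \cite{lasserre}.

Our proofs build on Cassels' theorem \cite{cassels}, which removes one variable $t$ from the denominators in Artin's theorem. A denominator $q(x)$ can then be absorbed by rescaling $t$. That step is simple, but the resulting map collapses the line over each real zero of $q$, and so is neither injective nor surjective if $q$ has one. The work lies in dealing with these zeros. For the first result we prove a version of Cassels' theorem with a denominator free of real zeros (Theorem~\ref{thm:cassels}), by adapting the Euler--Lagrange descent for sums of squares. For the second result real zeros may be unavoidable, and we reparametrize the $x$-space so that every point has a preimage away from them.

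Section~\ref{sec:pre} collects the classical results that we use. Section~\ref{sec:good} introduces S-good points and carries out the descent. Section~\ref{sec:elementary} constructs the maps \eqref{eq:elementary}. Section~\ref{sec:main} contains the characterization of lower-boundedness, an algorithm that produces the certificate, and applications. Section~\ref{sec:onto} treats surjective substitutions.

\section{Background and notations}\label{sec:pre}
Throughout, $\K$ is $\Q$ or $\R$, so that positive elements of $\K$ are sums of squares. We put $m=n-1$ and write $y=(x,t)$ with $x=(x_1,\dots,x_m)$. A polynomial is \textit{positive} if its value at every real point is $>0$. An element of $\K[x,t]$ is \textit{monic} if it is monic of positive degree in $t$. The real zero set of $h$ is denoted by $Z(h)$.

For a ring $A$, the set of sums of squares in $A$ is $\Sigma(A)$. For $v,w\in A^N$ we put $v\cdot w=\sum v_iw_i$ and $|v|^2=v\cdot v$. This product is bilinear, also over $\C$.

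\subsection{Sums of squares}
\begin{theorem}\label{thm:classical}
The following statements hold.
\begin{itemize}
\item[\rm(i)] {\rm(Stengle \cite{stengle})} If $f\in\K[y]$ is positive, then $\omega_1f=1+\omega_2$ for some $\omega_1,\omega_2\in\Sigma(\K[y])$.
\item[\rm(ii)] {\rm(Pfister \cite{pfister})} A non-negative $f\in\R[y]$ is a sum of $2^n$ squares in $\R(y)$.
\item[\rm(iii)] {\rm(Cassels \cite{cassels})} Let $K$ be a field of characteristic zero. An element of $K[t]$ that is a sum of $N$ squares in $K(t)$ is a sum of $N$ squares in $K[t]$.
\end{itemize}
\end{theorem}

A field $K$ is \textit{real} if $|v|^2=0$ implies $v=0$ for all $N$ and all $v\in K^N$. If $K$ is real and $v\ne w$ are vectors in $K^N$ with $|v|^2=|w|^2$, then the reflection
\begin{equation}\label{eq:reflection}
z\longmapsto z-2\,\frac{z\cdot(v-w)}{|v-w|^2}\,(v-w)
\end{equation}
sends $v$ to $w$ and preserves the product on $K[t]^N$.

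\subsection{Bad points}
Let $f\in\R[y]$ be non-negative. A point of $\C^n$ is a \textit{bad point} of $f$ if it is a zero of every $h\in\R[y]$ with $h^2f\in\Sigma(\R[y])$. The first assertion below is due, in increasing generality, to Choi and Lam, Delzell, and Scheiderer.

\begin{theorem}[{\cite[Theorem 4.8]{scheiderer}, \cite[Introduction and Theorem 0.1]{benoist}}]\label{thm:bad}
The bad points of $f$ form an algebraic subset of $\C^n$ of codimension at least $3$. There are none if $n=3$ and $\deg f\le4$.
\end{theorem}

\begin{example}\label{ex:bad}
The Motzkin form $M=y_1^4y_2^2+y_1^2y_2^4-3y_1^2y_2^2y_3^2+y_3^6$ is non-negative and is not a sum of squares. The lowest-degree homogeneous part of a sum of squares is again a sum of squares. Hence the origin is a bad point of $M$.
\end{example}

\subsection{Dimension}
We use the following facts from \cite[Sections 2.8, 4.5 and 9.3]{bcr}. A set of negative dimension is empty.
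\begin{itemize}
\item[(D1)] A semi-algebraic set has the same dimension as its real Zariski closure. A proper algebraic subset of an irreducible real algebraic set has smaller dimension. Semi-algebraic maps do not increase dimension.
\item[(D2)] If $h\in\R[x]$ is irreducible and the fraction field of $\R[x]/\langle h\rangle$ is not real, then $\dim Z(h)\le m-2$.
\item[(D3)] If $g$ is a semi-algebraic map whose fibers over a non-empty semi-algebraic set $X$ all have dimension at least $r\ge0$, then $\dim g^{-1}(X)\ge\dim X+r$.
\end{itemize}

\section{The property of being S-good}\label{sec:good}
In this section $f\in\K[x,t]$ is monic and non-negative.

\subsection{Definition and properties}
\begin{definition}
A polynomial $H\in\K[x,t]$ is a \textit{multiplier} of $f$ if $Hf\in\Sigma(\K[x,t])$. A point $a\in\R^m$ is \textit{S-good} for $f$ if there is a multiplier $H$ such that $H(a,t)$ and $f(a,t)$ have no common complex root.
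\end{definition}

Multipliers are closed under addition and under multiplication by sums of squares, and $f$ itself is a multiplier.

\begin{proposition}\label{prop:good}
A point $a\in\R^m$ is S-good for $f$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] $f$ is positive;
\item[\rm(ii)] $\K=\R$ and $f$ has no bad point in $\{a\}\times\C$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Squaring the identity in Theorem~\ref{thm:classical}(i) gives $\omega_1^2f^2=1+\omega_3$ with $\omega_3\in\Sigma(\K[x,t])$. Since $4f=(f+1)^2-(f-1)^2$, we get
\begin{equation}\label{eq:H0}
\big(4+\omega_1^2f(f-1)^2\big)\,f=(f+1)^2+\omega_3(f-1)^2.
\end{equation}
The multiplier on the left equals $4$ at every complex zero of $f$.

(ii) For each root $\zeta_j$ of $f(a,t)$, choose $h_j$ with $h_j(a,\zeta_j)\ne0$ and $h_j^2f\in\Sigma(\R[x,t])$. Then $H=\sum_j\mu_j^2h_j^2$ is a multiplier for all real $\mu_j$. Each $H(a,\zeta_i)$ is a nonzero polynomial in the $\mu_j$, so a generic choice works.
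\end{proof}

\subsection{Descent at an S-good point}
We shall lower the degree in $t$ of a multiplier by Euclidean division. The danger is that the new multiplier loses its leading coefficient at $a$, or acquires a common root with $f(a,t)$. The next lemma lets us avoid both. Remainders of vectors are taken coordinatewise.

\begin{lemma}\label{lm:twist}
Let $h\in\R[t]$ be monic of degree $k\ge1$, and let $b\in\R[t]^N$ with $\rem(b,h)\ne0$. Let $\zeta_1,\dots,\zeta_r\in\C$ satisfy $h(\zeta_i)\neq0$. Then there is $c\in\Q[t]$ such that $V=\rem(cb,h)$ has degree exactly $k-1$ and $V(\zeta_i)\cdot V(\zeta_i)\ne0$ for all $i$.
\end{lemma}
\begin{proof}
Consider the nonzero real vector space $\mathcal V=\{\rem(cb,h)\mid c\in\R[t]\}$. For $W\in\mathcal V$, let $\ell(W)\in\R^N$ be the coefficient of $t^{k-1}$, and put $L=\ell(\mathcal V)$. The vector
\[W^+:=tW-h\,\ell(W)=\rem(tW,h)\]
also lies in $\mathcal V$. For $1\le j\le k-1$, the coefficient of $t^{j-1}$ in $W$ differs from the coefficient of $t^j$ in $W^+$ by a multiple of $\ell(W)$. By descending induction on $j$, all coefficients of all elements of $\mathcal V$ lie in $L$. In particular $L\ne0$.

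Let $\zeta$ be one of the $\zeta_i$, and suppose that $W(\zeta)\cdot W(\zeta)=0$ for all $W\in\mathcal V$. By polarization, $W_1(\zeta)\cdot W_2(\zeta)=0$ for all $W_1,W_2\in\mathcal V$. Replacing $W_2$ by $W_2^+$ and using $h(\zeta)\ne0$, we obtain $W_1(\zeta)\cdot\ell(W_2)=0$. The real and imaginary parts of $W_1(\zeta)$ therefore lie in $L$ and are orthogonal to $L$. Thus every element of $\mathcal V$ vanishes at $\zeta$. But then $0=W^+(\zeta)=-h(\zeta)\ell(W)$ for all $W$, which contradicts $L\ne0$.

Every element of $\mathcal V$ comes from some $c$ of degree less than $k$. So each requirement of the lemma is the non-vanishing of a nonzero polynomial function of the $k$ coefficients of $c$. Some rational point meets all of them.
\end{proof}

\begin{proposition}\label{prop:descent}
If $a\in\R^m$ is S-good for $f$, then there is $\delta\in\K[x]$ with $\delta(a)\ne0$ and $\delta^2f\in\Sigma(\K[x,t])$.
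\end{proposition}
\begin{proof}
Let $A\subset\K(x)$ be the ring of fractions whose denominator does not vanish at $a$. An element of $A$ is a unit exactly when its value at $a$ is nonzero. A bar will denote evaluation at $x=a$. It suffices to show that $f\in\Sigma(A[t])$.

Let $\mathcal H$ be the set of all $H\in A[t]$ with leading coefficient $1$ such that $Hf\in\Sigma(A[t])$ and $\bar H$ is coprime to $\bar f$. If $H_0$ is a multiplier witnessing that $a$ is S-good, then $H_0+t^{2j}f\in\mathcal H$ for large $j$. So we may choose $H\in\mathcal H$ of least degree $k$. If $k=0$, then $H=1$ and we are done. Suppose that $k\ge1$.

Write $Hf=|b|^2$ with $b\in A[t]^N$. If $\bar H$ divided all coordinates of $\bar b$, it would divide $\bar f$, which is excluded. We may therefore apply Lemma~\ref{lm:twist} to $\bar H$, $\bar b$ and the roots of $\bar f$. With the resulting $c$, divide in $A[t]$:
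\[cb=HU+V,\qquad \deg V\le k-1.\]
Then $\bar V=\rem(c\bar b,\bar H)$. Since $|V|^2\equiv c^2|b|^2\equiv0$ modulo $H$, there is $H_1\in A[t]$ with
\[|V|^2=HH_1.\]
By the choice of $c$, the coefficient of $t^{2k-2}$ in $|V|^2$ is a unit $\varepsilon$, and it is a sum of squares in $A$. Hence $H_1$ has degree $k-2$ and leading coefficient $\varepsilon$. The choice of $c$ also ensures that $\bar H_1$ vanishes at no root of $\bar f$.

Next,
\[b\cdot V=H\,(cf-b\cdot U),\qquad b_iV_j-b_jV_i=-H\,(b_iU_j-b_jU_i).\]
We insert these in Lagrange's identity $|b|^2|V|^2=(b\cdot V)^2+\sum_{i<j}(b_iV_j-b_jV_i)^2$ and cancel $H^2$. This gives
\begin{equation}\label{eq:step}
H_1f=(cf-b\cdot U)^2+\sum_{i<j}(b_iU_j-b_jU_i)^2 .
\end{equation}
As $\varepsilon^{-1}=\varepsilon\cdot\varepsilon^{-2}\in\Sigma(A)$, it follows that $\varepsilon^{-1}H_1\in\mathcal H$. This contradicts the minimality of $k$.
\end{proof}

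\subsection{A denominator without real zeros}
\begin{theorem}\label{thm:cassels}
Let $f\in\K[x,t]$ be monic and non-negative, and assume that every point of $\R^m$ is S-good for $f$. This holds in particular if $f$ is positive. Then there is a positive polynomial $\sigma\in\K[x]$ with $\sigma^2f\in\Sigma(\K[x,t])$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:descent}, the polynomials $\delta\in\K[x]$ with $\delta^2f\in\Sigma(\K[x,t])$ have no common real zero. By Hilbert's basis theorem, the same is true of finitely many of them, say $\delta_1,\dots,\delta_r$. Then $\sigma=\sum\delta_i^2$ is positive. Both $\sigma$ and $\sigma f$ are sums of squares, and so is their product.
\end{proof}

\section{Properties of elementary diffeomorphisms}\label{sec:elementary}
\begin{definition}
An \textit{elementary diffeomorphism} over $\K$ is a map $F\colon\R^n\to\R^n$ that has the form \eqref{eq:elementary} in some system of linear coordinates defined over $\K$, with $\psi,q\in\K[x]$ and $q$ positive.
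\end{definition}

Its inverse $(x,t)\mapsto(x,(t-\psi)/q)$ is a rational map without real poles.

Rescaling $t$ can clear the denominators of every coefficient of a polynomial in $t$ except the constant one. The shift $\psi$ takes care of that coefficient.

\begin{lemma}\label{lm:psi}
Let $f=t^d+\sum_{j<d}c_j(x)t^j\in\K[x,t]$ and put $\psi=2+\sum_{j<d}c_j^2$. Then $f(x,\psi)-1\in\Sigma(\K[x])$.
\end{lemma}
\begin{proof}
Since $\psi^d-1=(\psi-1)\sum_{j<d}\psi^j$, we have
\[f(x,\psi)-1=\sum_{j<d}(\psi-1+c_j)\,\psi^j .\]
Both $\psi$ and $\psi-1+c_j=(c_j+\tfrac12)^2+\tfrac34+\sum_{i\ne j}c_i^2$ are sums of squares.
\end{proof}

\begin{proposition}\label{prop:absorb}
Let $f\in\K[x,t]$ be monic, and let $\sigma\in\K[x]$ be positive with $\sigma^2f\in\Sigma(\K[x,t])$. Take $\psi$ as in Lemma~\ref{lm:psi} and put $q=\sigma^3f(x,\psi)$. Then $q$ is positive and $f(x,\psi+qt)\in\Sigma(\K[x,t])$.
\end{proposition}
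\begin{proof}
Put $f_0=f(x,\psi)$. By Lemma~\ref{lm:psi}, $f_0$ is positive and $f_0=|w|^2$ for a vector $w$ over $\K[x]$. By assumption, $f(x,\psi+t)=|s|^2$ with $s=\sum_js_jt^j$, where each $\sigma s_j$ is a vector over $\K[x]$. After adding zero coordinates, we may assume that $s$ and $w$ have the same length and occupy disjoint sets of coordinates. Then $|s_0|^2=f_0$ and $|s_0-w|^2=2f_0$.

The reflection \eqref{eq:reflection} that sends $s_0$ to $w$ sends $s_j$ to
\[\tilde s_j=s_j-\frac{s_j\cdot s_0}{f_0}\,(s_0-w),\]
and $q\tilde s_j$ has polynomial coordinates. Consequently
\[f(x,\psi+qt)=\Big|\,w+\sum_{j\ge1}q^j\tilde s_jt^j\Big|^2\]
is a sum of squares of polynomials.
\end{proof}

We can now say exactly when a map \eqref{eq:elementary} in given coordinates produces a sum of squares.

\begin{theorem}\label{thm:criterion}
Let $f\in\R[x,t]$ be monic and non-negative. The following are equivalent:
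\begin{itemize}
\item[\rm(i)] $f$ has no bad point in $\R^m\times\C$;
\item[\rm(ii)] $\sigma^2f\in\Sigma(\R[x,t])$ for some positive $\sigma\in\R[x]$;
\item[\rm(iii)] $f(x,\psi+qt)\in\Sigma(\R[x,t])$ for some $\psi,q\in\R[x]$ with $q$ positive.
\end{itemize}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:good}(ii) and Theorem~\ref{thm:cassels} show that (i) implies (ii). Proposition~\ref{prop:absorb} shows that (ii) implies (iii). If (iii) holds, we substitute $(t-\psi)/q$ for $t$ and find that $q^{2j}f\in\Sigma(\R[x,t])$ for some $j$. Since $q$ has no real zero, (i) follows.
\end{proof}

\section{Characterizing lower-boundedness}\label{sec:main}
\subsection{A necessary and sufficient condition}
\begin{theorem}\label{thm:main}
Let $p\in\K[y]$, where $\K$ is $\Q$ or $\R$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $p$ is lower-bounded;
\item[\rm(ii)] $p\circ F-\gamma\in\Sigma(\K[y])$ for some $\gamma\in\K$ and some elementary diffeomorphism $F$ over $\K$.
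\end{itemize}
Moreover, such an $F$ exists for every $\gamma\in\K$ for which $p-\gamma$ is positive. It can be chosen arbitrarily close to the identity, uniformly on any given compact set.
\end{theorem}
\begin{proof}
Since $F$ is surjective, (ii) implies (i). Conversely, let $p-\gamma$ be positive. We may assume that $p$ is not constant. Its leading form $p_d$ is non-negative and nonzero, so $p_d(e)>0$ for some $e\in\Q^n$. Choose rational linear coordinates $(x,t)$ in which $e=(0,1)$. Then $f=(p-\gamma)/p_d(e)$ is monic and positive. Theorem~\ref{thm:cassels} and Proposition~\ref{prop:absorb} give $\psi$ and $q$ with $f(x,\psi+qt)\in\Sigma(\K[x,t])$. This proves (ii).

We still have a sum of squares after replacing $t$ by $\chi+\rho t$, for any $\chi,\rho\in\K[x]$. On a given compact set, use Weierstrass' theorem to choose $\chi$ close to $-\psi/q$ and a polynomial $\rho_0$ close to $q^{-1/2}$. Put $\rho=\rho_0^2+\epsilon$ with a small rational $\epsilon>0$. The elementary diffeomorphism $(x,t)\mapsto(x,\psi+q\chi+q\rho t)$ is then close to the identity.
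\end{proof}

\begin{example}\label{ex:motzkin}
Let $p=x^4t^2+x^2t^4-3x^2t^2+1$ be the Motzkin polynomial, whose Shor bound is $-\infty$. With $q=1+x^2$, comparison of coefficients gives
\[p(x,qt)=(1-2x^2q\,t^2)^2+x^2(1-x^2)^2\big(q^2t^4+t^2+x^2t^2\big).\]
So the diffeomorphism $(x,t)\mapsto(x,(1+x^2)t)$ turns $p$ into a sum of four squares.
\end{example}

\begin{remark}\label{rmk:depends}
The map must depend on $p$. In fact, for $n\ge4$ no countable family of elementary diffeomorphisms serves all lower-bounded sextics. The argument is the usual one against uniform denominators; compare \cite{reznick}.

Given such a family, choose $v\in\R^n\setminus\{0\}$ at which the leading form of none of the corresponding polynomials $q$ vanishes. Let $p=M\circ\pi$, where $\pi\colon\R^n\to\R^3$ is a linear surjection with $\pi(v)=0$. As in Example~\ref{ex:bad}, $v$ is a bad point of $p$. If $p\circ F-\gamma$ were a sum of squares for some $F$ in the family, then $q^{2j}(p-\gamma)$ would be one for some $j$, and so would its leading form. Then $v$ would not be a bad point.
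\end{remark}

\subsection{An algorithm to compute the certificate}
Over $\Q$ the construction is effective. We state it for the monic polynomial $f$ in the proof of Theorem~\ref{thm:main}.

\begin{algorithm}
\caption{Computing an elementary diffeomorphism}\label{alg:main}
\begin{flushleft}
\textbf{Input:} a monic positive polynomial $f\in\Q[x,t]$

\textbf{Output:} $\psi,q\in\Q[x]$ with $q$ positive and $f(x,\psi+qt)\in\Sigma(\Q[x,t])$
\end{flushleft}
\begin{itemize}
\item[1:] Find an identity $\omega_1f=1+\omega_2$, form \eqref{eq:H0}, and set $\sigma=0$
\item[2:] While $\sigma$ has a real zero, choose an algebraic one $a$; apply the step \eqref{eq:step} at $a$ until degree $0$ is reached; let $\delta$ be the resulting denominator, and replace $\sigma$ by $\sigma+\delta^2$
\item[3:] Return $\psi$ from Lemma~\ref{lm:psi} and $q=\sigma^3f(x,\psi)$
\end{itemize}
\end{algorithm}

\textit{Description}. The identity in Step 1 exists by Theorem~\ref{thm:classical}(i) and can be found by enumeration. Step 2 starts from $H_0+t^{2j}f$, where $H_0$ is the multiplier in \eqref{eq:H0}. The polynomials $c$ of Lemma~\ref{lm:twist} are also found by enumeration, each test being a computation with algebraic numbers.

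\textit{Correctness}. Each new $\delta$ is nonzero at a common zero of the previous ones. The ideal that they generate thus grows strictly, and the loop terminates. At that moment $\sigma$ is positive and $\sigma^2f$ is a sum of squares, so Proposition~\ref{prop:absorb} applies.

\subsection{Applications to exactness and to constrained problems}
\begin{corollary}\label{cor:exact}
Let $p\in\R[y]$ be lower-bounded. There is an elementary diffeomorphism $F$ with $p\circ F-p_*\in\Sigma(\R[y])$ in each of the following cases:
\begin{itemize}
\item[\rm(i)] the infimum is not attained;
\item[\rm(ii)] $p-p_*$ has no bad point in $\C^n$, which is always so if $n\le2$, or if $n=3$ and $\deg p\le4$;
\item[\rm(iii)] $n\le4$ and $p-p_*$ has no real bad point.
\end{itemize}
Conversely, for every $n$, if such an $F$ exists then $p-p_*$ has no real bad point.
\end{corollary}
\begin{proof}
We may assume that $p$ is not constant. Case (i) is Theorem~\ref{thm:main} with $\gamma=p_*$. For (ii), make $p-p_*$ monic as in the proof of that theorem, and use Theorems~\ref{thm:criterion} and~\ref{thm:bad}.

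For (iii), let $B$ be the set of bad points. By Theorem~\ref{thm:bad}, the semi-algebraic cone $\{\lambda\operatorname{Im}z\mid z\in B,\ \lambda\in\R\}$ has dimension at most $2(n-3)+1<n$. Choose $e$ outside this cone with $p_d(e)>0$, and take real coordinates in which $e=(0,1)$. A bad point in $\R^m\times\C$ would be non-real, so its imaginary part would be a nonzero multiple of $e$. This is impossible, and Theorem~\ref{thm:criterion} applies.

For the converse, note as before that $q^{2j}(p-p_*)$ is a sum of squares for some $j$.
\end{proof}

\begin{example}\label{ex:nodiffeo}
Regard the Motzkin form $M$ as a polynomial in $n\ge3$ variables. Let $F$ be any polynomial diffeomorphism, and translate the source so that $F(0)=0$. The lowest-degree part of $M\circ F$ is $M\circ dF(0)$, which is not a sum of squares. Hence $M\circ F$ is not a sum of squares.
\end{example}

Slack variables extend the characterization to constrained problems, with no compactness or regularity assumption.

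\begin{corollary}\label{cor:constrained}
Let $p,g_1,\dots,g_r\in\R[y]$ and $S=\{y\in\R^n\mid g_1(y)\ge0,\dots,g_r(y)\ge0\}$. Put $h=\sum_j(g_j(y)-z_j^2)^2\in\R[y,z]$. Then $p$ is lower-bounded on $S$ if and only if
\[(p-\gamma+\lambda h)\circ F\in\Sigma(\R[y,z])\]
for some $\gamma\in\R$, some $\lambda\in\R[y,z]$ and some elementary diffeomorphism $F$ of $\R^{n+r}$. Every $\gamma$ with $p>\gamma$ on $S$ can be used.
\end{corollary}
\begin{proof}
The condition is sufficient because $Z(h)$ projects onto $S$. Suppose that $p>\gamma$ on $S$. Then $h>0$ on the closed set $\{(y,z)\mid p(y)\le\gamma\}$. On this set the continuous semi-algebraic function $(\gamma-p)/h$ is smaller than some positive polynomial $\lambda$, by \cite[Proposition 2.6.2]{bcr}. Thus $p-\gamma+\lambda h$ is positive on $\R^{n+r}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Surjective substitutions}\label{sec:onto}
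Example~\ref{ex:nodiffeo} shows that bad points can obstruct every polynomial diffeomorphism. We now prove that they never obstruct surjectivity. In this section $\K=\R$ and $m\ge1$. The variables in the source $\R^m$ are $u=(u_1,\dots,u_m)$, and congruences of maps are meant coordinatewise.

\subsection{Surjective maps in a congruence class}
\begin{lemma}\label{lm:onto}
Let $g\colon\R^m\to\R^m$ be a polynomial map and let $P\in\R[u]$ be nonzero. There is a surjective polynomial map $\tilde g\colon\R^m\to\R^m$ with $\tilde g\equiv g$ modulo $P^2$.
\end{lemma}
\begin{proof}
After a linear change in the source, the leading coefficient of $P$ in $u_m$ is a constant. Write $u=(u',u_m)$, and put $\lambda=u_mP^2$ and $\Lambda=2+|g|^2$. Define
\[\tilde g=(1-\lambda^2)^2\big(g+\lambda^2\Lambda\,u\big)+\lambda^2\,(u',0).\]
Then $\tilde g\equiv g$ modulo $P^2$, and $\tilde g(u)=(u',0)$ where $\lambda=\pm1$. For every $u'$, the polynomial $\lambda$ has odd degree in $u_m$, so it takes the value $1$. Hence the image of $\tilde g$ contains $\R^{m-1}\times\{0\}$.

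Let $\hat g$ be the continuous map equal to $\tilde g$ where $|\lambda|\ge1$ and to $(u',0)$ where $|\lambda|\le1$. We have $\Lambda\ge1+|g_i|$ for all $i$. Thus, if $|\lambda|\ge1$ and $|u_i|\ge1$, the number $g_i+\lambda^2\Lambda u_i$ has the sign of $u_i$ and absolute value at least $|u_i|$. It follows that the inequality
\[\hat g_i(u)/u_i\ge1\]
holds for $i<m$ whenever $|u_i|\ge1$. It holds for $i=m$ whenever $|u_m|\ge1$ and $|\lambda|\ge2$.

Let $a\in\R^m$ with $a_m\ne0$, and let $R>\max(1,|a|)$. For large $T\ge R$, we have $|\lambda|\ge2$ on $[-R,R]^{m-1}\times\{\pm T\}$. For each $i$, the function $\hat g_i-a_i$ then has opposite signs on the two faces of the box $[-R,R]^{m-1}\times[-T,T]$ orthogonal to the $i$-th axis. By the Poincar\'e--Miranda theorem \cite{kulpa}, $\hat g(u)=a$ for some $u$. Since $a_m\ne0$, we have $|\lambda(u)|>1$, and therefore $\tilde g(u)=a$.
\end{proof}

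\subsection{Avoiding the zeros of the denominator}
Fix a vector $s\in\R(x)[t]^N$ such that $f=|s|^2$ lies in $\R[x,t]$. Let $\delta\in\R[x]$ be the least common denominator of the coefficients of $s$, and put $\Omega=Z(\delta)$.

For a polynomial map $g\colon\R^m\to\R^m$, put $P_g=\delta\circ g$. If $P_g\ne0$, then $s(g(u),t)$ is defined, and we let $q_g\in\R[u]$ be the least common denominator of its coefficients. Thus $q_g$ divides $P_g$. Also, $q_g(u)\ne0$ exactly when all these coefficients are regular at $u$.

\begin{lemma}\label{lm:codim}
If $P_g\ne0$, then $\dim Z(q_g)\le m-2$. In particular, $\dim\Omega\le m-2$.
\end{lemma}
\begin{proof}
Let $h$ be an irreducible factor of $q_g$, and let $K$ be the fraction field of $\R[u]/\langle h\rangle$. The polynomial vector $b=q_g\,s(g(u),t)$ is nonzero modulo $h$, by the minimality of $q_g$. But $|b|^2=q_g^2f(g(u),t)$ is zero modulo $h$. The leading coefficient of the image of $b$ in $K[t]^N$ therefore shows that $K$ is not real. Now apply (D2). The last assertion is the case $g=\mathrm{id}$.
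\end{proof}

The idea of the next proof is to contract a real hypersurface onto each piece of $\Omega$. By Lemma~\ref{lm:codim}, the denominator cannot vanish on all of that hypersurface.

\begin{proposition}\label{prop:cover}
There is a polynomial map $g\colon\R^m\to\R^m$ with $P_g\ne0$ and $g\big(\R^m\setminus Z(q_g)\big)=\R^m$.
\end{proposition}
\begin{proof}
If $\Omega$ is empty, take the identity. Otherwise, call $g$ \textit{admissible} if $P_g$ is nonzero and has a real zero. The identity is admissible. For admissible $g$, consider the semi-algebraic set
\[C(g)=\Omega\cap g\big(\R^m\setminus Z(q_g)\big).\]
We proceed in three claims.

\smallskip
{\bf Claim 1:} \emph{If $g$ is admissible and $\tilde g\equiv g$ modulo $P_g^2$, then $\tilde g$ is admissible and $C(g)\subset C(\tilde g)$.}

Write $P=P_g$. For every $\beta\in\R[x]$ there is a polynomial $c_\beta$ with $\beta\circ\tilde g=\beta\circ g+P^2c_\beta$. In particular $P_{\tilde g}=P(1+Pc_\delta)$. The second factor equals $1$ on $Z(P)\neq\emptyset$, so $\tilde g$ is admissible.

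Let $g(u)\in\Omega$ and $q_g(u)\ne0$. Then $P(u)=0$, and hence $\tilde g(u)=g(u)$. For each coefficient $\beta/\delta$ of $s$, the function
\[\frac{\beta\circ\tilde g}{P_{\tilde g}}=\frac{(\beta\circ g)/P+Pc_\beta}{1+Pc_\delta}\]
is regular at $u$. Thus $q_{\tilde g}(u)\ne0$, and $g(u)\in C(\tilde g)$.

\smallskip
{\bf Claim 2:} \emph{Let $g$ be admissible, and let $Y\subset\Omega$ be an irreducible real algebraic set of dimension $k$. There is $\tilde g\equiv g$ modulo $P_g^2$ with $\dim\big(Y\setminus C(\tilde g)\big)<k$.}

Write the function field of $Y$ as $\R(\xi)[\eta]$, where $\xi=(\xi_1,\dots,\xi_k)$ is a transcendence basis and $\eta\ne0$. Clearing denominators in the minimal polynomial of $\eta$ gives $h\in\R[z,\theta]$, with $z=(z_1,\dots,z_k)$, such that $h(\xi,\eta)=0$ and $h(z,0)\ne0$. The vector of coordinate functions on $Y$ can be written as
\begin{equation}\label{eq:param}
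x=\Gamma(\xi,\eta)/D(\xi),
\end{equation}
with $\Gamma\in\R[z,\theta]^m$ and $D\in\R[z]$ nonzero.

By Lemma~\ref{lm:codim}, $k\le m-2$. Split the source variables as $u=(z,\tau,v)\in\R^k\times\R\times\R^{m-k-1}$. With $P=P_g$, set
\[\theta(u)=h(z,0)\,D(z)\,P(u)^2\,\tau .\]
Since $h(z,\theta)-h(z,0)$ is divisible by $\theta$, there is $c\in\R[u]$ with
\begin{equation}\label{eq:hyper}
h(z,\theta(u))=h(z,0)\,(1+DP^2c).
\end{equation}
Define
\[\tilde g=(1+DP^2c)\,g-P^2c\;\Gamma(z,\theta(u)).\]
Then $\tilde g\equiv g$ modulo $P^2$. At every zero of $1+DP^2c$ we have $\tilde g(u)=\Gamma(z,\theta(u))/D(z)$.

The $\xi_i$ are algebraically independent. Hence there is a non-empty Zariski open set $Y^\circ\subset Y$ with the following properties at each $a\in Y^\circ$:
\begin{itemize}
\item $\xi$ and $\eta$ are defined at $a$, and $h(\xi(a),\eta(a))=0$;
\item for $z=\xi(a)$, we have $h(z,0)D(z)\ne0$, and $P(z,\cdot,\cdot)$ is not the zero polynomial;
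\item the identity \eqref{eq:param} holds at $a$.
\end{itemize}
Fix $a\in Y^\circ$ and $z=\xi(a)$. For all $v$ outside a proper algebraic subset of $\R^{m-k-1}$, the polynomial $\tau\mapsto\theta(z,\tau,v)$ has odd degree. It therefore takes the value $\eta(a)$ at some real $\tau$. At that point \eqref{eq:hyper} gives $1+DP^2c=0$, and so $\tilde g(z,\tau,v)=a$ by \eqref{eq:param}. Consequently $\dim\tilde g^{-1}(a)\ge m-k-1$.

Let $X=Y^\circ\setminus C(\tilde g)$. By the definition of $C(\tilde g)$, we have $\tilde g^{-1}(X)\subset Z(q_{\tilde g})$. If $X$ is non-empty, then (D3) and Lemma~\ref{lm:codim} yield
\[\dim X+m-k-1\le m-2 .\]
So $\dim X<k$. Since $\dim(Y\setminus Y^\circ)<k$ by (D1), the claim follows.

\smallskip
{\bf Claim 3:} \emph{There is a surjective admissible map $g$ with $C(g)=\Omega$.}

Start with the identity. If $\Omega\setminus C(g)$ is non-empty, apply Claim 2 in turn to the irreducible components of its Zariski closure, each time replacing $g$ by $\tilde g$. By Claim 1, no point of $C(g)$ is ever lost. One such round thus lowers the dimension of $\Omega\setminus C(g)$, and after finitely many rounds $C(g)=\Omega$. Finally, apply Lemma~\ref{lm:onto} with $P=P_g$, and use Claim 1 once more.

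\smallskip
The map of Claim 3 proves the proposition. Each point of $\Omega$ has a preimage outside $Z(q_g)$ because $C(g)=\Omega$. A point $a\notin\Omega$ has some preimage $u$. There $P_g(u)=\delta(a)\ne0$, and so $q_g(u)\ne0$.
\end{proof}

\subsection{Reaching the infimum}
\begin{theorem}\label{thm:onto}
Let $p\in\R[y_1,\dots,y_n]$ be non-negative. There is a surjective polynomial map $F\colon\R^n\to\R^n$ such that $p\circ F$ is a sum of $2^n$ squares of real polynomials.
\end{theorem}
\begin{proof}
We use induction on $n$. A non-negative univariate polynomial is a sum of two squares, so let $n\ge2$ and $N=2^n$. The induction hypothesis for $p(x,0)$ gives a surjective polynomial map $F_0\colon\R^m\to\R^m$ and, after adding zero coordinates, a vector $w\in\R[x]^N$ with $p(F_0(x),0)=|w|^2$.

Put $f(x,t)=p(F_0(x),t)$. By Theorem~\ref{thm:classical}(ii) and (iii), $f=|s|^2$ for some $s=\sum_js_jt^j\in\R(x)[t]^N$. As $|s_0|^2=|w|^2$, we may apply the reflection \eqref{eq:reflection} if necessary and assume that $s_0=w$. Take $g$ from Proposition~\ref{prop:cover} for this $s$, and define
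\[F(u,t)=\big(F_0(g(u)),\ q_g(u)\,t\big).\]
Then
\[p\circ F=\Big|\,w\circ g+\sum_{j\ge1}q_g^{\,j}\,(s_j\circ g)\,t^j\Big|^2\]
is a sum of $N$ squares of polynomials. The map $F_0\circ g$ sends $\R^m\setminus Z(q_g)$ onto $\R^m$. For $u$ in this set, $q_g(u)t$ takes every real value. Hence $F$ is surjective.
\end{proof}

Applying the theorem to $p-p_*$ gives the following.

\begin{corollary}
For every lower-bounded $p\in\R[y]$ there is a surjective polynomial map $F\colon\R^n\to\R^n$ such that Shor's bound for $p\circ F$ equals $p_*$.
\end{corollary}

\section*{Conclusions and Discussion}
Up to a polynomial diffeomorphism and an additive constant, every lower-bounded polynomial is a sum of squares. Thus constants plus sums of squares already exhibit every configuration of critical points, and every topology of level sets, that occurs among lower-bounded polynomials in the same number of variables. With a surjective map in place of a diffeomorphism, the constant can always be the infimum.

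These results are structural. Algorithm~\ref{alg:main} starts from Stengle's identity, and we claim no improvement in the complexity of deciding lower-boundedness. Two questions remain open. We do not know whether Corollary~\ref{cor:exact}(iii) holds for $n\ge5$, even if compositions of elementary diffeomorphisms are allowed. Nor do we know whether the map in Theorem~\ref{thm:onto} can always be chosen bijective. By the argument of Example~\ref{ex:nodiffeo}, such a map would in general have critical points.

\begin{thebibliography}{99}
\bibitem{artin} E.~Artin, \emph{\"Uber die Zerlegung definiter Funktionen in Quadrate}, Abh. Math. Sem. Univ. Hamburg \textbf{5} (1927).
\bibitem{benoist} O.~Benoist, \emph{On the bad points of positive semidefinite polynomials}, Math. Z. \textbf{300} (2022), arXiv:2103.16134.
\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F.~Roy, \emph{Real algebraic geometry}, Springer, 1998.
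\bibitem{bkt} M.~Bodirsky, M.~Kummer, and A.~Thom, \emph{Spectrahedral shadows and completely positive maps on real closed fields}, arXiv:2206.06312.
\bibitem{cassels} J.~W.~S.~Cassels, \emph{On the representation of rational functions as sums of squares}, Acta Arith. \textbf{9} (1964).
\bibitem{cdlr} M.~D.~Choi, Z.~D.~Dai, T.~Y.~Lam, and B.~Reznick, \emph{The Pythagoras number of some affine algebras and local algebras}, J. Reine Angew. Math. \textbf{336} (1982).
\bibitem{didio} P.~J.~di~Dio, \emph{Making non-negative polynomials into sums of squares}, arXiv:2506.16321.
\bibitem{hapham} H.~V.~H\`a and T.-S.~Pham, \emph{Global optimization of polynomials using the truncated tangency variety and sums of squares}, SIAM J. Optim. \textbf{19} (2008).
\bibitem{kulpa} W.~Kulpa, \emph{The Poincar\'e--Miranda theorem}, Amer. Math. Monthly \textbf{104} (1997).
\bibitem{lasserre} J.~B.~Lasserre, \emph{A sum of squares approximation of nonnegative polynomials}, SIAM J. Optim. \textbf{16} (2006).
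\bibitem{laurent} M.~Laurent, \emph{Sums of squares, moment matrices and optimization over polynomials}, Emerging applications of algebraic geometry, Springer, 2009.
\bibitem{nguyenvu} Nguyen Hong Duc and Vu Trung Hieu, \emph{Deciding lower-boundedness of polynomials}, arXiv preprint, November 2025.
\bibitem{nds} J.~Nie, J.~Demmel, and B.~Sturmfels, \emph{Minimizing polynomials via sum of squares over the gradient ideal}, Math. Program. \textbf{106} (2006).
\bibitem{pfister} A.~Pfister, \emph{Zur Darstellung definiter Funktionen als Summe von Quadraten}, Invent. Math. \textbf{4} (1967).
\bibitem{pham} T.-S.~Pham, \emph{Tangencies and polynomial optimization}, Math. Program. \textbf{199} (2023).
\bibitem{putinar} M.~Putinar, \emph{Positive polynomials on compact semi-algebraic sets}, Indiana Univ. Math. J. \textbf{42} (1993).
\bibitem{reznick} B.~Reznick, \emph{On the absence of uniform denominators in Hilbert's 17th problem}, Proc. Amer. Math. Soc. \textbf{133} (2005).
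\bibitem{scheiderer} C.~Scheiderer, \emph{On sums of squares in local rings}, J. Reine Angew. Math. \textbf{540} (2001).
\bibitem{schmudgen} K.~Schm\"udgen, \emph{The $K$-moment problem for compact semi-algebraic sets}, Math. Ann. \textbf{289} (1991).
\bibitem{schweighofer} M.~Schweighofer, \emph{Global optimization of polynomials using gradient tentacles and sums of squares}, SIAM J. Optim. \textbf{17} (2006).
\bibitem{shor} N.~Z.~Shor, \emph{Class of global minimum bounds of polynomial functions}, Cybernetics \textbf{23} (1987).
\bibitem{stengle} G.~Stengle, \emph{A Nullstellensatz and a Positivstellensatz in semialgebraic geometry}, Math. Ann. \textbf{207} (1974).
\end{thebibliography}
\end{document}
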